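# Asynchronous Composition of LTL Properties over Pipelines of Arbitrary Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional verification checks that the local properties of some components entail a global property. Bombardelli and Tonetta reduce this check to LTL validity for a fixed number of asynchronous components connected by data ports, both when all components run forever and when they may stop. We ask for which global properties the check can be done for all lengths of a pipeline at once. We assume Boolean ports, propositional local properties that may constrain their inputs, no scheduling constraint other than fairness, and a stutter-invariant global property over the two ends of the pipeline.

In this setting we give a complete and effective classification. For every fixed global property, and in each of the two semantics, the problem is in coNP, or hyper-Ackermann-complete, or undecidable. It is undecidable exactly when the violations of the property contain a *handshake*: a pattern that the output cannot follow after falling one period behind the input. Response, precedence and universality properties have no handshake. Allowing components to stop never makes a decidable case undecidable, and it makes some undecidable cases decidable.

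## 1 Introduction

Concurrent software is often assembled from many copies of a few components. Compositional techniques verify each component once, against a local property, and then reason about the system through the local properties alone. The second step still depends on the number of copies.

For example, Bombardelli and Tonetta [5] consider components that run asynchronously and read each other's output ports. They rewrite each local LTL property into a property of the global trace, so that the second step becomes a validity check. They treat fair schedulers and also schedulers that may stop a component forever. One of their benchmark families is a sequence of $n$ components, which is checked separately for each $n$.

In this paper, we study whether one check can cover every $n$. Two features of the model work against each other. A component reads its input only when it runs, so it may miss values, and lossy communication tends to make verification decidable. On the other hand, the global property observes the first input and the last output together. It can therefore select the executions in which the two ends keep pace, although no wire leads backwards. We determine exactly when it can do so.

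### 1.1 Motivating examples

Consider a pipeline whose first component reads $req$ and whose last component writes $ack$ and $err$.

**Assumptions on the client.** The properties
$$G(req\leftrightarrow ack)\to G\neg err \qquad\text{and}\qquad G(req\to ack)\to G\neg err$$
promise that there is no error if the client respects an invariant. Under either assumption, the first component learns something about $ack$ by reading $req$. Yet verification for all lengths is undecidable for the first property and decidable for the second.

**Components that may stop.** The property $FG(req\leftrightarrow ack)\to G\neg err$ constrains the client only in the long run. Verification for all lengths is undecidable under fair scheduling, and decidable if components may stop.

### 1.2 Overall contribution

The main contribution is a classification of all stutter-invariant propositional LTL properties of the two ends of a pipeline (Theorem 7.2). It consists of the following results.

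- We define handshakes and show that their existence is decidable.
- For properties without a handshake, including liveness properties, we compute from the local properties a length up to which it suffices to check. Apart from degenerate properties, the problem is hyper-Ackermann-complete.
- For every property with a handshake, the problem is $\Pi^0_1$-complete.
- Decidability under fair scheduling implies decidability when components may stop, but not conversely.

As in [5], local properties may constrain their inputs, and our lower bounds use this. The framework of [5] also allows first-order data and arbitrary scheduling constraints, which we do not treat.

### 1.3 Outline

Section 2 discusses related works and Section 3 recalls the logic. Section 4 defines the problem and the criterion. Sections 5 and 6 prove the upper and lower bounds. Section 7 derives the classification and applies it to common specifications. Section 8 concludes.

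## 2 Related works

Our composition is that of [5], and its semantics for finite traces comes from Eisner et al. [11]. The results of [5] concern one system of fixed size.

Parameterized verification is undecidable in general [3], already for unidirectional rings [18]; see [4] for a survey. Chains in which each component computes the next configuration of a machine give undecidability for data-flow synthesis [13] and for acyclic ad hoc networks [1]. Our lower bound uses this idea. Here, however, the links may lose values, and the losses must be exposed by a global property that we do not choose. Anonymous processes sharing a single register have a decidable model checking problem [9], but they are not arranged in a chain.

Backward iteration, with termination by Higman's lemma, is the method of Abdulla and Jonsson for lossy channel systems [2]. The complexity of those systems was settled in [8, 17], and we use both bounds. For a property such as $G\neg err$, which mentions only outputs, our upper bound is essentially their argument. For properties that relate inputs and outputs, the monotonicity it needs is missing, and Section 5 is mainly about recovering it. Chambart and Schnoebelen [7] classify the topologies of lossy and reliable channels by decidability. We fix a family of topologies and classify the properties.

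Two of our tools have precedents. Elasticity (Definition 4.6) resembles the inequality by which Pin and Weil [15] characterize finite unions of monomials. The relation used in Lemma 5.4 is a variant of the priority embedding of Haase, Schmitz and Schnoebelen [12].

In summary, the mechanisms behind the two extreme cases are known. To our knowledge, the boundary between them had not been studied.

## 3 LTL with weak truncated semantics

All variables are Boolean. A *local trace* is a nonempty finite or infinite sequence of assignments to input and output variables. The last assignment of a finite trace covers only the outputs. A *truncation* of a trace keeps a nonempty finite prefix and forgets the inputs of its last state.

A *local property* is an LTL formula in negation normal form, with the operators next, until and release. It is evaluated by the usual clauses over all positions in $\mathbb N$, with one change: a literal is true wherever its variable has no value. We read $\bot$ as $o\wedge\neg o$ for an output $o$. This is the weak semantics of [5, 11] for propositional future formulas. Two facts follow directly.

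- **(L1)** The finite and infinite models of a local property form a regular and an $\omega$-regular language, with automata of exponential size.
- **(L2)** Every truncation of a model is a model.

We use standard facts on $\omega$-regular languages [14]. Boolean operations, projections, and direct and inverse images under morphisms have elementary cost. A nonempty language contains an ultimately periodic word of size linear in its Büchi automaton. Every language is *recognized* by a morphism to a finite monoid of elementary size: whether an infinite product of nonempty words belongs to the language depends only on the sequence of their images.

Factors are contiguous, while subwords need not be. We write $\mathbf F_{\omega^\omega}$ for the hyper-Ackermannian complexity class [16]. It is closed under complement, and its hard problems are not multiply recursive.

## 4 Compositional reasoning on pipelines

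### 4.1 Formal problem

Let $A$ and $B$ be the sets of assignments to the external inputs and the external outputs, and let $\Sigma=A\times B$. We call $a$ the *input* and $b$ the *output* of the letter $(a,b)$. The set of inputs occurring in a word $w$ is $\mathrm{inp}(w)$.

A *global property* $\varphi$ is a stutter-invariant LTL formula over these variables, interpreted on $\Sigma^\omega$.

**Definition 4.1.** A *specification* $S$ consists of a set of link variables, whose set of assignments is $Z$, and three local properties. The *head* reads $A$ and writes $Z$. The *body* reads $Z$ and writes $Z$. The *tail* reads $Z$ and writes $Z\times B$.

The pipeline $P_n$ has components $0,\dots,n+1$: the head, $n$ copies of the body, and the tail. Component $i+1$ reads the output of component $i$.

An *execution* gives, for every time in $\mathbb N$, the external input, the outputs of all components, and the set of running components. A component that does not run keeps its outputs at the next time. Its local trace lists its inputs and outputs at the times when it runs, followed by its final outputs if it runs only finitely often. Each local trace must satisfy the corresponding local property. The *behaviour* of the execution is its projection on $\Sigma$.

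In the *truncated mode* all executions are allowed. In the *fair mode* every component must run infinitely often. We write $P_n\models\varphi$ if all behaviours of $P_n$ satisfy $\varphi$. This is the entailment $\gamma_P(\dots)\models\varphi$ of [5] over infinite global traces, and the two modes are called TrR and TrRuFA there.

**Definition 4.2.** For a fixed mode and a fixed $\varphi$, the problem $\mathrm{Pipe}(\varphi)$ asks, given $S$, whether $P_n\models\varphi$ for all $n\ge0$.

The check for each single $n$ is decidable, so $\mathrm{Pipe}(\varphi)$ is in $\Pi^0_1$. From now on, the mode and $\varphi$ are fixed.

### 4.2 Slowdowns

We first describe changes of timing that no specification can prevent.

**Definition 4.3.** A *schedule* is a sequence of times $T_0<T_1<\cdots$. It must be infinite in the fair mode, and may be finite or empty in the truncated mode. A word $v\in\Sigma^\omega$ is a *slowdown* of $u=(a_0,b_0)(a_1,b_1)\cdots$ along this schedule if:

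1. the output of $v$ at each time $t$ is $b_k$, where $k$ is the number of schedule times smaller than $t$;
2. whenever $T_{k+1}$ exists, the input of $v$ is $a_k$ at some time $H_k\in[T_k,T_{k+1})$.

We denote by $D$ the set of words that have a slowdown violating $\varphi$.

An *expansion* of a word inserts, in front of each letter, finitely many letters with the same output as that letter.

**Lemma 4.4.**

1. $D$ is effectively $\omega$-regular.
2. If an expansion of $u$ belongs to $D$, then $u\in D$.
3. $P_n\not\models\varphi$ if and only if some behaviour of $P_n$ belongs to $D$.

*Proof.* (1) Mark each time $T_k$ of $v$ with the letter $(a_k,b_k)$. The correctly marked violations form an $\omega$-regular language. For infinite schedules, keeping only the marks yields $u$. For finite schedules it yields a finite word, which $u$ may continue by any word whose first output is the final output of $v$.

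(2) Let letter $k$ of $u$ be at position $e_k$ of the expansion, and put $e_{-1}=-1$. The expansion has output $b_k$ on $(e_{k-1},e_k]$. So a slowdown of the expansion along $(T_j)$ is a slowdown of $u$ along those times $T_{e_k}$ that exist, with witnesses $H_{e_k}$.

(3) Every word is a slowdown of itself, so it suffices to show that a slowdown $v$ of a behaviour $u$ is a behaviour. Take an execution with behaviour $u$, and supply the inputs of $v$. Perform the moves made at time $k$ by components $1,\dots,n+1$ at time $T_k$. Perform the move of the head, if any, at time $H_k$. Omit a move if its new time does not exist.

Since $H_{k-1}<T_k\le H_k$, every move reads the same value as before. So each local trace is unchanged or, in the truncated mode, truncated. By (L2) this is an execution, and its behaviour is $v$. ∎

### 4.3 Handshakes

Let $w\in\Sigma^+$ have the input word $a_1\cdots a_r$. An *overrun* of $w$ is obtained by choosing a letter of $w$, with output $b$, and inserting $(a_1,b)\cdots(a_r,b)$ in front of it. The input thus makes an extra period while the output stands still.

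**Definition 4.5.** A *pattern* is an infinite, ultimately periodic sequence of *items*. An item is a word of $\Sigma^+$, declared either *plain* or a *loop*.

- For $m\ge1$, the *$m$-th instance* is the concatenation of the items, with every loop $w$ replaced by $w^m$.
- An *overrun instance* is obtained by replacing every occurrence of a loop $w$ by some $w^iw'w^j$, where $i,j\ge0$ and $w'$ is an overrun of $w$. The choice is made separately for each occurrence.

A pattern is a *handshake* of $\varphi$ if $D$ contains all its instances and none of its overrun instances.

To search for handshakes we use an algebraic condition. Let $h:\Sigma^*\to N$ recognize $D$, and let $\kappa\ge1$ be such that all $\kappa$-th powers in $N$ are idempotent. Order $A$ linearly. For $C=\{c_1<\dots<c_r\}\subseteq A$, put
$$\beta(C,b)=\big((c_1,b)\cdots(c_r,b)\big)^\kappa .$$
A *burst* of $w$ is obtained by inserting $\beta(\mathrm{inp}(w),b)$ in front of a letter of $w$ with output $b$.

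**Definition 4.6.** $D$ is *elastic* if the following holds. Let $w_0w_1\cdots\in D$ be a product of nonempty words, and mark any set of these factors whose images under $h$ are idempotent. Then one can replace every marked factor $w_i$ by $w_iw_i'w_i$, for some burst $w_i'$ of $w_i$, so that the product stays in $D$.

**Lemma 4.7.** It is decidable whether $D$ is elastic. If it is not, then $\varphi$ has a handshake.

*Proof.* Let the *type* of $w$ be $h(w)$ together with the set of images of its bursts. The type is determined by $h(w)$, $\mathrm{inp}(w)$ and the set
$$\{(h(w_1),b,h(w_2)) : w=w_1w_2,\ w_2\text{ begins with output }b\}.$$
These data take finitely many values and can be updated when a letter is appended. So we can compute a representative of every type.

Whether a marked product violates Definition 4.6 depends only on its sequence of types and marks. We may therefore assume that all factors are representatives. The counterexamples are then infinite words over a finite alphabet. They form an effectively $\omega$-regular language, since the existence of suitable bursts is a projection of an inverse image of $D$. This gives decidability.

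Suppose that there is a counterexample, and take an ultimately periodic one. Turn every unmarked factor into a plain item. Turn every marked factor $w$ into three items: plain $w$, loop $w^{\kappa|A|}$, plain $w$. By idempotency, all instances of this pattern belong to $D$.

The input word of $w^{\kappa|A|}$ contains that of $\beta(\mathrm{inp}(w),b)$ as a subword. So an overrun instance is an expansion of a product in which each marked $w$ has become $w^iw'w^j$, with $i,j\ge1$ and $w'$ a burst. Since $h(w^iw'w^j)=h(ww'w)$, that product is outside $D$. By Lemma 4.4(2), so is the overrun instance. ∎

## 5 Decision procedure

In this section we assume that $D$ is elastic. We first find many places in each word of $D$ where inputs can be inserted freely. We then use them to bound the number of steps that the tail needs. This leaves boundedly many phases, within which the subword order applies.

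### 5.1 Annotations

**Definition 5.1.** An *annotation* of a word assigns to each position a family of subsets of $A$ that contains $\emptyset$. The position *tolerates* the members of its family.

An annotation of $u\in\Sigma^\omega$ is *safe* if $D$ contains every expansion of $u$ in which the inputs inserted in front of each position lie in a single set tolerated by that position.

For nonempty $C\subseteq A$, a *$C$-round* is a finite word in which all inputs of $C$ occur. An annotation is *$K$-dense* if, for every nonempty $C$, every factor that is a product of $K$ many $C$-rounds has a position tolerating $C$.

**Lemma 5.2.** There is $K$ such that every $u\in D$ has a safe, $K$-dense annotation.

*Proof.* By Ramsey's theorem there is $K_0$ such that every product of $K_0$ words contains three adjacent nonempty subproducts with the same idempotent image under $h$. Put $K=2K_0$.

We maintain an annotation of $u$ and an expansion $\hat u\in D$ of $u$, with the following invariant: if position $t$ tolerates $C$, then the word inserted in front of $t$ contains $\beta(C,b_t)$ as a subword. Initially $\hat u=u$, and only $\emptyset$ is tolerated.

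Treat the nonempty sets $C\subseteq A$ one after another. Cut $u$ from the left into shortest $C$-rounds for as long as possible. Collect these rounds in consecutive groups of $K_0$, ignoring an incomplete last group. Attach each inserted letter of $\hat u$ to the next original letter. In $\hat u$, every group then contains a factor $w_1ww_2$ whose three parts have the same idempotent image, with $C\subseteq\mathrm{inp}(w)$.

Mark all these factors $w$ and apply elasticity. Since $h(w_1ww'ww_2)=h(w_1w'w_2)$, we stay in $D$ if we simply replace each $w$ by its chosen burst $w'$. This is the new $\hat u$. In every group, the word inserted in front of some original position $t$ now contains $\beta(C,b_t)$ as a subword. Let that position tolerate $C$. The invariant is preserved, because letters are only added.

*Density.* Every $C$-round in $u$ contains the last position of one of the rounds cut above. A product of $2K_0$ many $C$-rounds therefore contains $2K_0-1$ consecutive such rounds, and hence a whole group.

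*Safety.* Suppose that we insert in front of each position $t$ a word $g_t$ over $C_t\times\{b_t\}$, where $t$ tolerates $C_t$. By the invariant and Lemma 4.4(2), inserting exactly the words $\beta(C_t,b_t)$ gives a word of $D$. By idempotency, so does inserting $\beta(C_t,b_t)^{|g_t|+1}$. The latter contains $g_t$ as a subword, so Lemma 4.4(2) applies again. ∎

### 5.2 The last component

Let $\mathit{Head}\subseteq(A\times Z)^\omega$, $\mathit{Body}\subseteq(Z\times Z)^\omega$ and $\mathit{Tail}\subseteq(Z\times B)^\omega$ be the pairs of input and output signals that each component can show in global time, in the chosen mode. The running times and the link output of the tail are hidden. By (L1) these relations are $\omega$-regular. We write $\mathit{Body}^n$ for the $n$-fold relational composition.

The relations $\mathit{Tail}$ and $\mathit{Body}^n$, for $n\ge1$, have the following property.

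**Replay.** Let $(z,y)$ be in the relation, let $f:\mathbb N\to\mathbb N$ be strictly increasing, and let $\tilde z_{f(t)}=z_t$ for all $t$. Then $(\tilde z,\tilde y)$ is in the relation, where $\tilde y$ equals $y_t$ on $(f(t-1),f(t)]$ and $f(-1)=-1$.

Indeed, we perform the moves of time $t$ at time $f(t)$ and run nothing in between, so that the local traces do not change.

Define
$$W_n=\{(x,z) : \exists z',y.\ (z,z')\in\mathit{Body}^n,\ (z',y)\in\mathit{Tail},\ (x,y)\in D\}.$$
By Lemma 4.4(3), $P_n\not\models\varphi$ if and only if $\mathit{Head}\cap W_n\neq\emptyset$.

**Definition 5.3.** Write $[C]$ for $(C\times Z)^*$. A *monomial* of degree $k\ge1$ is a language
$$M=[C_1]\,\ell_1\cdots[C_k]\,\ell_k,\qquad C_i\subseteq A,\quad \ell_i\in A\times Z.$$
It is *absorbing* if $M\subseteq[C_1]$. In that case $M^+=M$.

**Lemma 5.4.** $W_0$ is a union of languages $M(M')^\omega$, where $M$ and $M'$ are monomials of degree elementary in $|S|$ and $M'$ is absorbing.

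*Proof.* Let $E$ be the set of words with four tracks $x,z,y,\mathcal C$ such that $(z,y)\in\mathit{Tail}$ and $\mathcal C$ is a safe annotation of $(x,y)$. An annotation is unsafe if and only if some permitted expansion lies outside $D$, so $E$ is $\omega$-regular. Let $g$ be a morphism recognizing $E$, to a monoid $N'$ of elementary size. Replay and safety give the following.

$(\dagger)$ If a word of $E$ has tracks $x$ and $z$, and each $C_t$ is contained in a set tolerated at $t$, then $\prod_{t\ge0}[C_t]\,(x_t,z_t)\subseteq W_0$.

For finite words with four tracks, write $u\preceq v$ if $v$ arises from $u$ by inserting, in front of each letter, a word whose inputs lie in a set tolerated by that letter. This relation is reflexive and compatible with concatenation. Put $d_0=0$ and $d_r=(|N'|+1)K(d_{r-1}+1)$.

*Claim.* For every $K$-dense finite word $v$ with at most $r$ different inputs, there is $u\preceq v$ with $g(u)=g(v)$ and $|u|\le d_r$.

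For $r=0$ the word is empty. Otherwise let $C=\mathrm{inp}(v)$; by induction we may assume $|C|=r$. Cut $v$ in front of every letter tolerating $C$, obtaining $v=v_0v_1\cdots v_k$ with $v_0$ possibly empty.

If $g(v_0\cdots v_{i-1})=g(v_0\cdots v_{j-1})$ with $1\le i<j\le k$, delete $v_i\cdots v_{j-1}$. Repeat until at most $|N'|+1$ pieces remain. The image is unchanged. Every maximal deleted stretch stands directly in front of the first letter of a remaining piece, and that letter tolerates $C$.

Keep these first letters. The rest of each remaining piece, and all of $v_0$, has no letter tolerating $C$. By density it splits into fewer than $K$ shortest $C$-rounds and a remainder that is not a $C$-round. The remainder, and each round without its last letter, have fewer than $r$ different inputs. Shorten them by induction. Each piece then has at most $K(d_{r-1}+1)$ letters, which proves the claim.

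Now let $(x,z)\in W_0$. By Lemma 5.2 it extends to a $K$-dense word $e\in E$. Let $C$ be the set of inputs that occur infinitely often in $x$. By density, infinitely many positions tolerate $C$. Ramsey's theorem gives a factorization $e=v_0v_1v_2\cdots$ into nonempty words such that $v_1,v_2,\dots$ have the same image under $g$, have all their inputs in $C$, and begin with a letter tolerating $C$.

Use the claim to shorten each $v_i$ to a word $u_i$ of length at most $d_{|A|}+1$, leaving the first letter untouched when $i\ge1$. Let $M_i$ be the monomial whose letters are the $(x,z)$-letters of $u_i$ and whose sets collect the inputs deleted in front of them. For $i\ge1$, enlarge the first set to $C$, so that $M_i$ is absorbing.

Some pair $(u',M')$ occurs infinitely often among the pairs $(u_i,M_i)$. Then $(x,z)\in M_0(M')^\omega$, because the initial $[C]$ of $M'$ absorbs the other factors. Moreover $u_0(u')^\omega\in E$, since its sequence of images is that of $e$. So $(\dagger)$ gives $M_0(M')^\omega\subseteq W_0$. ∎

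### 5.3 Backward iteration

A sequence of words is *bad* if no word is a subword of a later one. We use the length function theorem of Schmitz and Schnoebelen [17, Eq. (37) of the arXiv version]. Let $\theta$ satisfy $\theta(x+1)\ge\theta(x)+1\ge x+2$. Then a bad sequence over $p\ge2$ letters whose $i$-th word is shorter than $\theta^i(s)$ has length at most
$$\eta_{\omega^{\omega^{p-1}}}\big((p-1)s\big),$$
where $\eta(x)=x\,\theta(x)$ and $(\eta_\alpha)$ is the Cichoń hierarchy. If $\theta$ is a fixed elementary function and $p,s$ are elementary in the input size, an algorithm whose running time is elementary in this bound is in $\mathbf F_{\omega^\omega}$ [16].

**Theorem 5.5.** If $D$ is elastic, then $\mathrm{Pipe}(\varphi)$ is in $\mathbf F_{\omega^\omega}$. Moreover, one can compute from $S$ a *cutoff*: a number $n^*$ such that $P_n\models\varphi$ holds for all $n$ if it holds for all $n\le n^*$.

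*Proof.* Put $W_{\le n}=W_0\cup\dots\cup W_n$. Let $n^*$ be the least $n$ with $W_{n+1}\subseteq W_{\le n}$, or $\infty$ if there is none. The operation that takes $W_n$ to $W_{n+1}$ is the preimage under $\mathit{Body}$ on the second track, and it commutes with unions. So if $n^*$ is finite, then $W_{\le n^*}$ contains every $W_n$, and $n^*$ is a cutoff. Finding $n^*$ and testing $\mathit{Head}\cap W_{\le n^*}=\emptyset$ takes time elementary in $n^*+|S|$. It remains to bound $n^*$.

Let $1\le n\le n^*$. Since $W_n\not\subseteq W_{\le n-1}$, there are a pair $M,M'$ from Lemma 5.4 and signals $x^n,z^n,\bar z^n$ with
$$(x^n,z^n)\notin W_{\le n-1},\qquad (z^n,\bar z^n)\in\mathit{Body}^n,\qquad (x^n,\bar z^n)\in M(M')^\omega\subseteq W_0 .$$
Add a track that marks the ends of the factors in $M(M')^\omega$. The words satisfying these conditions form an $\omega$-regular language, with an automaton of size elementary in $n+|S|$. We may thus choose the word in the form $p_nq_n^\omega$, with $|p_nq_n|$ elementary in $n+|S|$.

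After unrolling and rotating the period, both $p_n$ and $q_n$ end at a mark, and $p_n$ contains at least two marks. Since $M'$ is absorbing, the $(x,\bar z)$-track of $p_n$ is in $MM'$ and that of $q_n$ is in $M'$. Fix such decompositions, and underline the positions that match the letters $\ell$ of the monomials. The *code* $c_n$ consists of the pair $(M,M')$, regarded as one letter, followed by the $z$-track of $p_nq_n$ with its underlining.

Suppose that $c_i$ is a subword of $c_j$ with $i<j$. Then both codes have the same pair $(M,M')$, and hence the same number of underlined letters. So the embedding maps the $k$-th underlined letter to the $k$-th underlined letter. The prefixes and the periods end with underlined letters, so it maps $p_i$ into $p_j$ and $q_i$ into $q_j$.

Repeating the embedding periodically gives a strictly increasing $f$ with $z^j_{f(t)}=z^i_t$ that maps the underlined positions onto the underlined positions. By Replay, there is $\tilde z$ with $(z^j,\tilde z)\in\mathit{Body}^i$ and $\tilde z_{f(t)}=\bar z^i_t$.

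At the underlined positions $\tilde z$ agrees with $\bar z^j$, because both have the values prescribed by the monomials. At the other positions the monomials constrain only $x^j$. Hence $(x^j,\tilde z)\in M(M')^\omega\subseteq W_0$. This gives $(x^j,z^j)\in W_i\subseteq W_{\le j-1}$, a contradiction.

The codes therefore form a bad sequence. Their alphabet has size elementary in $|S|$, and $|c_n|$ is elementary in $n+|S|$. The length function theorem bounds $n^*$ as required. ∎

## 6 Lower bounds

We let each component check one row of a tiling. Missed values shorten the rows, and every shortening appears at the two ends as an overrun.

### 6.1 Tilings

A *tiling system* has a finite set of tiles, a horizontal and a vertical successor relation, and sets of left, right, top and bottom tiles. We require that right tiles have no horizontal successor, and that vertically related tiles agree on being left and on being right. A *row* is a horizontal path from a left tile to a right tile.

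A *solution* is a sequence of rows $\rho_0,\dots,\rho_{n+1}$, with $n\ge0$, such that:

- $\rho_0$ consists of top tiles and $\rho_{n+1}$ of bottom tiles;
- for $i\le n$, some subword of $\rho_i$ is vertically related, letter by letter, to $\rho_{i+1}$.

A solution is *exact* if all rows have the same length. The existence of an exact solution is $\Sigma^0_1$-complete, by the usual encoding of Turing machine configurations between two border tiles [6].

A *lossy channel system* has finitely many states, one FIFO channel that may lose messages, and rules that change the state while sending or reading a message. Whether a target state, different from the initial one, is reachable from the empty channel is $\mathbf F_{\omega^\omega}$-complete [8, 16].

**Lemma 6.1.** From a lossy channel system one can compute in polynomial time a tiling system that has an exact solution if the target is reachable, and has no solution otherwise.

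*Proof.* All tiles of a row carry the same rule. Between a left and a right border tile there are cells, each with an old and a new content, which is a message or a blank. One cell is distinguished, and each cell records whether it lies before, at or after that cell.

- If the rule sends $m$, the earlier cells keep their contents, the distinguished cell receives $m$, and the later cells become blank.
- If the rule reads $m$, the distinguished cell has old content $m$. This cell and the earlier ones become blank, and the later cells keep their contents.

Vertically, the target of the upper rule is the source of the lower rule. Borders lie above borders of the same kind, and the new content of an upper cell is the old content of the lower cell. The top tiles form rows of blank cells, with a dummy rule that has no source and leads to the initial state. The bottom tiles are those whose rule leads to the target.

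Read the nonblank new contents of a row as the channel contents. In any solution, each row results from the previous one by losses and one rule, so the target is reachable. Conversely, in a run to the target we may postpone each loss until the message has to be skipped by a read. Storing the $j$-th message sent in cell $j$ then gives an exact solution. ∎

### 6.2 From tilings to pipelines

Fix a pattern. Present it as a nonempty stem of items followed by a cycle of at least two items. Give each plain item $w$ a sequence of $|w|$ *sites*, labelled by the letters of $w$. Give each loop $w$ a sequence of $6|w|$ sites, labelled by the letters of $w^6$.

Let a tiling system be given. A *node* is a site of a plain item, or a site of a loop together with a tile. An *entry node* of an item is its first site, with a left tile if the item is a loop. There are edges:

- from a site to the next site of the same item, keeping the tile;
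- from the last site of a loop to its first site, replacing the tile by a horizontal successor;
- from the last site of a plain item, or from the last site of a loop with a right tile, to an entry node of the next item.

Consecutive nodes of a path have different sites. A maximal stay in a loop is an *episode*. It consists of *turns* of $6|w|$ nodes, with one tile per turn. The tiles of a completed episode form a row, and only its last turn has a right tile.

**Definition 6.2.** In the specification associated with the pattern and the tiling system, the link output of a component is a node and a bit, *open* or *closed*. Each component starts closed at an entry node of the first item. It alternates two moves: it *opens* its node, and it *closes* the node while following an edge. The moves are restricted as follows.

- The head uses only top tiles. It may close a node only when the external input is the input labelling its site.
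- Any other component may open or close a node only when its predecessor shows an open node with the same site. If the nodes have tiles, its tile must be a vertical successor of the predecessor's tile.
- The tail uses only bottom tiles. Its external output is always the output labelling its current site. It also satisfies $GF$("the node has no tile, or has a right tile").

The moves are expressed by an initial condition and the formula
$$G\bigwedge_\sigma\Big(\sigma\to\bigvee_{\sigma\to\sigma'}(\mathit{guard}\wedge X\sigma')\Big),$$
where $\sigma,\sigma'$ range over the states of the component. For a fixed pattern, the specification is computable in polynomial time. Every model of a local property is a sequence of moves. Every infinite sequence of moves is a model, provided it meets the $GF$ condition in the case of the tail. By (L2), so are its truncations.

**Lemma 6.3.** If all instances of the pattern belong to $D$ and there is an exact solution, then $P_n\not\models\varphi$ for some $n$.

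*Proof.* Let the solution be $\rho_0,\dots,\rho_{n+1}$, with rows of length $m$. Component $i$ will follow the path that spells $\rho_i$ in every episode. All these paths have the same sites, whose labels form the $6m$-th instance $u$. Let $v$ be a slowdown of $u$ that violates $\varphi$, with times $T_k$ and $H_k$.

In front of each time $T_k$, insert $n+2$ copies of the letter that $v$ has at $T_k$. During these copies, components $0,\dots,n+1$ open their $k$-th nodes, in this order. The head is ready to do so because $H_{k-1}<T_k$. At the original time $T_k$, all components except the head close their nodes. The head closes its node at $H_k$, if this time exists.

All guards hold, so we obtain an execution, which is fair if the schedule is infinite. Its behaviour is stutter-equivalent to $v$, and hence violates $\varphi$. ∎

For the converse, consider any execution of $P_n$. Number the nodes on the path of each component by $0,1,\dots$. Let $o^i_k<c^i_k$ be the times at which component $i$ opens and closes its node $k$, if it does. The node is shown open at the times in $(o^i_k,c^i_k]$. Call node $k$ *settled* if node $k+1$ is opened. For $i\ge1$ and settled $k$, let $f_i(k)$ be the number of the node that component $i-1$ shows at time $c^i_k$.

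**Lemma 6.4.** The map $f_i$ is strictly increasing, preserves sites, and takes settled nodes to settled nodes. Moreover,
$$c^i_k\le c^{i-1}_{f_i(k)}\qquad\text{and}\qquad o^{i-1}_{f_i(k)+1}<o^i_{k+1}.$$

*Proof.* By the guard, node $f_i(k)$ is open at time $c^i_k$ and has the site of node $k$. At the later time $o^i_{k+1}$, component $i-1$ shows an open node with the site of node $k+1$, which is a different site. That node therefore comes after $f_i(k)$, and it was opened before $o^i_{k+1}$. So $f_i(k)$ is settled and both inequalities hold. If $k+1$ is settled, then $f_i(k+1)$ is that node or a later one. ∎

**Lemma 6.5.** If there is no exact solution, then every behaviour of every $P_n$ is a slowdown of an overrun instance.

*Proof.* Let $v$ be the behaviour of an execution. Put $f=f_1\circ\dots\circ f_{n+1}$ and $T_k=c^{n+1}_k$, and let $(a_k,b_k)$ label node $k$ of the tail. Whenever $T_{k+1}$ exists, Lemma 6.4 gives
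$$T_k\le c^0_{f(k)}<o^0_{f(k)+1}<o^{n+1}_{k+1}<T_{k+1}. \tag{1}$$
The input at time $c^0_{f(k)}$ is $a_k$, and the output on $(T_{k-1},T_k]$ is $b_k$. So $v$ is a slowdown, along $(T_k)$, of the word of labels of the tail. If the tail stops, this word includes the label of its last node and may be continued arbitrarily.

We show that an overrun can be added to every completed episode of the tail. Let the episode belong to the loop $w$. Let $k_0$ be its first node, and $k_1$ the first node of its last turn. A turn has at least six nodes, so node $k_1+1$ lies in the episode and $T_{k_1+1}$ exists.

Suppose that $f$ maps $k_0,\dots,k_1$ to consecutive numbers. All the maps $f_i$ are strictly increasing, so the same holds for each partial composition $f_{i+1}\circ\dots\circ f_{n+1}$. Every component then traverses the same sequence of sites consecutively, and its tiles form a horizontal path. By the guards, the paths of adjacent components are vertically related. They start with left tiles and end with right tiles, as the path of the tail does. This is an exact solution, a contradiction.

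Hence $f(k+1)>f(k)+1$ for some $k$ with $k_0\le k<k_1$. The tile of the tail at node $k$ is not a right tile, so neither is the tile of the head at node $f(k)$. Node $f(k)+1$ of the head is therefore at the cyclically next site of the loop, which is also the site of node $f(k+1)$.

To return to this site, the head must close nodes at all $6|w|$ sites of the loop in cyclic order, possibly visiting other items in between. By (1), these closing times lie in $[T_k,T_{k+2})$. So for $j=k$ or $j=k+1$, the interval $[T_j,T_{j+1})$ contains the closing times of $3|w|$ cyclically consecutive sites.

The inputs at the first $|w|$ of these times include $a_j$. The inputs at the remaining $2|w|$ times include the whole input word of $w$, say at times $\tau_1<\dots<\tau_{|w|}$. These times lie in $(T_j,T_{j+1})$, where the output is $b_{j+1}$.

Add the times $\tau_1,\dots,\tau_{|w|}$ to the schedule, and insert the letters of $v$ at these times in front of label $j+1$. The word $v$ is still a slowdown, because $a_j$ occurs in $[T_j,\tau_1)$. Since $j+1\le k_1+1$, the insertion creates an overrun inside the episode.

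Do this for every completed episode. If the tail runs forever, its $GF$ condition implies that all episodes are completed, and we have an overrun instance. If the tail stops, choose the arbitrary continuation so that the unfinished episode, if any, and all later loops contain an overrun. ∎

**Lemma 6.6.** If the first item is a loop and there is no solution, then in every execution the tail stays in the first item and runs only finitely often.

*Proof.* Suppose that the tail completes its first episode. The first nodes of its turns are settled, and their tiles form a row $\rho_{n+1}$. The first item lies in the stem, so every component has only one episode in it. Thus $f_{n+1}$ maps these nodes, in increasing order, to first nodes of turns in the first episode of component $n$.

The last of these images is settled and has a right tile. So the tiles of component $n$ up to that node form a row $\rho_n$, with a subword vertically related to $\rho_{n+1}$. All earlier nodes of component $n$ are settled as well. Repeating the argument up to the head gives a solution, a contradiction.

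An infinite stay in the first item has no right tile, so it violates the $GF$ condition. ∎

## 7 Classification

### 7.1 The three cases

**Definition 7.1.** In the fair mode, $\varphi$ is *degenerate* if it is valid. In the truncated mode, $\varphi$ is *degenerate* if, whenever some violating word starts with output $b$, some violating word has the constant output $b$.

**Theorem 7.2.** Let $\varphi$ be a stutter-invariant propositional LTL property of the external inputs and outputs, and fix the fair or the truncated mode. Exactly one of the following cases holds, and it is decidable which one.

1. $\varphi$ is degenerate, and $\mathrm{Pipe}(\varphi)$ is in coNP.
2. $\varphi$ is not degenerate and has no handshake, and $\mathrm{Pipe}(\varphi)$ is $\mathbf F_{\omega^\omega}$-complete. A cutoff is computable from $S$, but no multiply recursive function of $|S|$ is a cutoff for all $S$.
3. $\varphi$ has a handshake, and $\mathrm{Pipe}(\varphi)$ is $\Pi^0_1$-complete.

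*Proof.* Suppose that $\varphi$ has a handshake, and use it as the pattern in Definition 6.2. If there is an exact solution, some $P_n$ violates $\varphi$ by Lemma 6.3. If there is none, Lemma 6.5 shows that every behaviour is a slowdown of a word outside $D$, and so satisfies $\varphi$. This proves $\Pi^0_1$-completeness.

Suppose that $\varphi$ has no handshake. Then $D$ is elastic by Lemma 4.7, and Theorem 5.5 applies. Conversely, if $D$ is elastic then the problem is decidable, so there is no handshake. The existence of a handshake is therefore decidable, by Lemma 4.7. Degeneracy amounts to finitely many satisfiability checks.

Suppose that $\varphi$ is not degenerate. Choose an ultimately periodic violating word $u$, with first output $b$. In the truncated mode, choose $b$ so that no violating word has the constant output $b$. Take the first letter of $u$ as a loop and the other letters as plain items. By stutter invariance, all instances violate $\varphi$ and so belong to $D$.

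Apply Definition 6.2 to this pattern and the tiling system of Lemma 6.1. If the target is reachable, some $P_n$ violates $\varphi$ by Lemma 6.3. Otherwise Lemma 6.6 applies: in the fair mode there is no execution, and in the truncated mode every behaviour has the constant output $b$. In both modes, every $P_n$ then satisfies $\varphi$. This proves $\mathbf F_{\omega^\omega}$-hardness. A multiply recursive cutoff would give a multiply recursive algorithm, which is impossible.

Finally, suppose that $\varphi$ is degenerate. In the fair mode the problem is trivial. In the truncated mode, we claim that some $P_n$ violates $\varphi$ if and only if the head and the tail have one-state models in which the external output is the first output of a violating word. Necessity is (L2). For sufficiency, take $P_0$, let no component run, and supply the inputs of a violation with constant output. This condition is in NP. In particular the problem is decidable, so $\varphi$ has no handshake. ∎

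**Corollary 7.3.** If $\mathrm{Pipe}(\varphi)$ is decidable in the fair mode, then it is decidable in the truncated mode.

*Proof.* The set $D$ of the fair mode is elastic. Lemma 4.4(3) holds for this set in the truncated mode too, since every fair slowdown is a truncated-mode slowdown and every word is a fair slowdown of itself. Section 5 uses nothing about $D$ beyond Lemma 4.4 and elasticity. ∎

### 7.2 Specification patterns

For $R\subseteq\Sigma$, put $R(b)=\{a:(a,b)\in R\}$. Call $R$ *nested* if the sets $R(b)$ are linearly ordered by inclusion. For instance, the conjunction of a condition on inputs and a condition on outputs is nested.

**Lemma 7.4.** Suppose that the violations of $\varphi$ form a finite union of languages
$$R_0^*\,\ell_1R_1^*\cdots\ell_kR_k^\omega,$$
where the $\ell_i$ are letters and all $R_i$ are nested. Then $\varphi$ has no handshake in either mode.

*Proof.* By Theorem 7.2 and Corollary 7.3, it suffices to treat the fair mode. Let $k$ bound the number of letters $\ell_i$ in these languages. Consider a pattern whose instances belong to $D$. Let $v$ be a violating slowdown of its $(2k+2)$-th instance, and decompose $v$ according to one of the languages.

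For each occurrence of a loop $w$, divide its copies into $k+1$ consecutive pairs. The time intervals spanned by the schedule times of these pairs are disjoint. So one of them contains none of the distinguished positions $\ell_i$, and lies in a single phase $R$.

Every input of the first copy in that pair occurs in this interval, together with an output of $w$. Since $R$ is nested, some output $b$ of $w$ satisfies $\mathrm{inp}(w)\subseteq R(b)$. Choose a position $j$ of the pair with output $b$. Insert the input word of $w$, with output $b$, in front of position $j$ in the instance and in front of time $T_j$ in $v$.

After doing this for all loops, we have a violating slowdown of an overrun instance. So the pattern is not a handshake. ∎

The lemma covers the response, universality and precedence patterns of [10] between an input $req$ and an output $ack$:

| Property | Violations |
|---|---|
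| $G(req\to F\,ack)$ | $\Sigma^*\,(req\wedge\neg ack)\,(\neg ack)^\omega$ |
| $G\,req\to G\,ack$ | $req^*\,(req\wedge\neg ack)\,req^\omega$ |
| $\neg ack\ \mathsf W\ req$ | $(\neg req)^*\,(\neg req\wedge ack)\,\Sigma^\omega$ |

None of the three is degenerate, so all three problems are $\mathbf F_{\omega^\omega}$-complete in both modes. For invariant assumptions, nestedness is exactly the boundary.

**Corollary 7.5.** Let $\iota$ be a satisfiable propositional formula that does not mention the output $err$. In both modes, $\mathrm{Pipe}(G\iota\to G\neg err)$ is $\mathbf F_{\omega^\omega}$-complete if $\iota$ is nested, and $\Pi^0_1$-complete otherwise.

*Proof.* The property is not degenerate: a violation can start with $err$ false, but cannot keep it false. The violations are the union of the languages $\iota^*\ell\,\iota^\omega$ over the letters $\ell$ satisfying $\iota\wedge err$. So Lemma 7.4 applies if $\iota$ is nested.

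Otherwise there are outputs $b,b'$ with $err$ false, and inputs $a\in\iota(b)\setminus\iota(b')$ and $a'\in\iota(b')\setminus\iota(b)$. Take the loop $(a,b)(a',b')$, followed forever by the plain letter obtained from $(a,b)$ by setting $err$. All instances violate the property.

Before its first $err$, an overrun instance has three consecutive letters with the same output $c\in\{b,b'\}$, and the first two have inputs $a$ and $a'$. A slowdown that reaches $err$ therefore contains both $(a,c)$ and $(a',c)$. One of these letters falsifies $\iota$. So no slowdown of an overrun instance violates the property, and the pattern is a handshake. ∎

This settles the first example of Section 1.1, since $req\to ack$ is nested and $req\leftrightarrow ack$ is not.

**Example 7.6.** Let $\varphi$ be $FG(req\leftrightarrow ack)\to G\neg err$. Let $w$ consist of two letters with $err$ true, where $req$ and $ack$ are both false in the first and both true in the second. Consider the pattern in which every item is the loop $w$. Its instances violate $\varphi$.

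As in the last proof, each overrun forces $req\neq ack$ at some time of a fair slowdown. An overrun instance has infinitely many overruns, so all its fair slowdowns satisfy $\varphi$. Hence the problem is $\Pi^0_1$-complete in the fair mode.

In the truncated mode, a slowdown may stop once $err$ appears and keep $req$ equal to $ack$ from then on. So $D$ is the set of words containing $err$, exactly as for $G\neg err$. There is thus no handshake, and since $\varphi$ is not degenerate the problem is $\mathbf F_{\omega^\omega}$-complete. The converse of Corollary 7.3 therefore fails.

The gap can be larger. The property $\neg G(req\leftrightarrow ack)$ has the same handshake in the fair mode, and is degenerate in the truncated mode.

## 8 Conclusions

We studied the asynchronous composition of propositional LTL properties along pipelines of arbitrary length. For stutter-invariant properties of the two ends, under fair or unconstrained scheduling, handshakes are the only obstacle to deciding all lengths at once. The experiments in [5] show that finite local executions make the check of a fixed system more expensive. For all lengths at once, they can turn an undecidable problem into a decidable one.

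Several directions remain open. The lower bounds use local properties that constrain their inputs, and the boundary may differ for input-enabled components. Global properties that are not stutter-invariant, and scheduling constraints such as event-triggered execution, give further ways to prevent losses and would need their own criteria. Finally, we have not determined the exact complexity of deciding whether a property has a handshake.
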